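\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\zo}{\{0,1\}}
\newcommand{\ef}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\rank}{rank}

\title{The Coalition's Effect Near Minimal Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution of $n$ pairwise independent fair bits has at least $n+1$ points in its
support. Gradwohl, Reingold, Yadin and Yehudayoff showed that at this minimum every
balanced Boolean function has a player with large effect, while at twice the minimum all
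effects can vanish. We ask how many players must act together to have an effect when the
support is at most $K$ times the minimum. For $K\ge2$ the answer is $\Theta(\log K)$, with
no dependence on $n$. Some coalition of at most $4\log_2K+5$ players has effect
$\Omega_K(1/n)$. There are examples in which no coalition of $\log_2K$ players has any
effect, and examples in which every coalition of bounded size has effect $O(1/n)$. For
$K<2$, some pair has effect at least $\sqrt{(2-K)/n}$.

The existence of a small coalition with nonzero effect follows from an inequality that
needs no independence. If a nonzero function on a finite product space has vanishing
$m$-wise marginals, then the size of its support is at least $2^{m/4-1}$ times the rank of
its support. The previously known factor was linear in $m$.
\end{abstract}

\section{Introduction}

Players often receive their signals from a common source. A state of the world is drawn,
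each player observes one feature of it, and a collective outcome is computed from the
observations. The effect of a player measures how far his signal moves the expected
outcome. If there are few states and the signals are not redundant, one expects it to be
hard to conceal the outcome from the players.

Consider an election with $n$ voters whose votes are pairwise independent fair bits. This
requires at least $n+1$ states. With exactly $n+1$ states, some vote is correlated with the
winner. With $2^n$ states the winner may be the parity of independent votes, and then even
$n-1$ voters together have no effect. Suppose now that there are $100n$ states. Can the
winner be independent of every thousand votes, once $n$ is large? We show that it cannot:
some $31$ voters have an effect, whatever the size of the electorate.

\paragraph{Previous Work}
Gradwohl, Reingold, Yadin and Yehudayoff \cite{GRYY} extended the bounds of Al-Najjar and
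Smorodinsky \cite{AS} on pivotal players to pairwise independent signals, and gave upper
bounds for pivotal sets. Their lower bounds concern single players. For support $n+1$ they
showed that a balanced function has a player with effect $\Omega(1/\sqrt n)$. For support
$2(n+1)$ they constructed a balanced monotone function in which every player has effect $0$.

An outcome on which no $m$ players have an effect gives a signed measure with vanishing
$m$-wise marginals, known as a null design or trade of strength $m$. Two kinds of lower
bound are known for the size $N$ of its support. The first, due to Frankl and Pach
\cite{FP}, is $N\ge2^{m+1}$. Ghorbani, Kamali, Khosrovshahi and Krotov \cite{GKKK} study
trades close to this minimum, and their ranks over $\F_2$. In our setting the
Frankl--Pach bound gives a coalition of about $\log(Kn)$ players. The second kind involves
the real rank $r$ of the support. The splitting theorem of Lovitz and Petrov
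\cite[Corollary 10]{LP}, which generalizes Kruskal's theorem on tensor decompositions,
gives $N\ge m(r-1)+2$ for $m\ge 2$ when the support is minimal under inclusion. See also
the Kneser theorem for codes of Mirandola and Z\'emor \cite{MZ}. Bounds of this kind lead to
coalitions of size $O(K)$. For arbitrary point sets in real space they cannot be improved,
as points on the moment curve show.

When the signals and the outcome are linear forms over $\F_2$, the question becomes that of
the largest generating set of $\F_2^d$ with a given diameter, studied by Z\'emor \cite{Z}
and Lev \cite{L}. There the answer is logarithmic in $K$, but the arguments use the group
structure.

\paragraph{Our Results}
We show that the exponential factor and the rank multiply: $N\ge2^{m/4-1}r$ for every null
design, with arbitrary real weights and over any finite alphabet. For weights $\pm1$ we
improve the exponent from $m/4$ to $4m/5$, and no exponent above $m$ is possible. A
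quantitative form of the argument, together with three examples, gives the following
worst-case picture for balanced functions of pairwise independent fair bits. Here $K$ is
fixed, and the examples exist for infinitely many $n$.

\begin{center}
\begin{tabular}{lcc}
size of the support & players needed & effect of a bounded coalition\\ \hline
$n+1$ \cite{GRYY} & $1$ & $\Omega(1/\sqrt n)$\\
at most $K(n+1)$, \ $1<K<2$ & $2$ & $\Theta(1/\sqrt n)$\\
at most $K(n+1)$, \ $K\ge2$ & $\Theta(\log K)$ & $\Theta(1/n)$
\end{tabular}
\end{center}

The proof has two steps. We first multiply the signed measure by a power of an affine
function, so that its weights decay at a rate governed by $K$ alone. We then isolate one
heavy point by examining $O(\log K)$ coordinates. Taking powers to suppress small entries
is familiar from rank bounds such as Alon's \cite{A}, and the second step is a weighted
form of the partial identification argument of Wigderson and Yehudayoff \cite{WY}. To join
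the two steps we choose the affine function after rescaling by a root of the weights, and
we measure progress in an $\ell_p$ quasi-norm with $p$ of order $1/\log K$.

\paragraph{Organization}
Section~\ref{sec:results} gives the definitions and states the results.
Section~\ref{sec:positive} proves that small coalitions have an effect, and
Section~\ref{sec:negative} constructs the examples.

\section{Definitions and Main Results}\label{sec:results}

\subsection{Definitions}

Logarithms are to base $2$. Let $S$ be a finite set, and let $X=(X_1,\ldots,X_n)$ be a
random element of $S^n$ with law $\mu$. A \emph{coalition} is a set $T\subseteq[n]$, and
$X_T=(X_i)_{i\in T}$. A function $f:S^n\to\zo$ is \emph{balanced} if $\E[f(X)]=1/2$.

\begin{definition}[Effect of a coalition]
The effect of $T$ on $f$ is
$$\ef_T(f,X)=2\,\E\big|\E[f\mid X_T]-\E[f]\big|.$$
\end{definition}

If $X_i$ is a fair bit, then $\ef_{\{i\}}=|\E[f\mid X_i=1]-\E[f\mid X_i=0]|$ is the usual
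effect of player $i$. In general, $\ef_T=0$ exactly when $f(X)$ is independent of $X_T$. If
$\ef_T>4\alpha$, then $T$ is $(\alpha,\alpha)$-pivotal in the sense of \cite{GRYY}, that
is, $\Pr\big[|\E[f\mid X_T]-\E[f]|>\alpha\big]>\alpha$.

\begin{definition}[Degree and rank]
A function $g:S^n\to\R$ has degree at most $m$ if it is a sum of functions that each depend
on at most $m$ coordinates. The rank of a nonempty set $\Omega\subseteq S^n$ is the
dimension of the space of restrictions to $\Omega$ of functions of degree at most $1$.
\end{definition}

For $S=\zo$, the rank is one more than the dimension of the real affine hull of $\Omega$.

\begin{definition}[Null design]
A nonzero function $\sigma:S^n\to\R$ is a null design of strength $m$ if
$\sum_x\sigma(x)g(x)=0$ for every $g$ of degree at most $m$.
\end{definition}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_n$ be pairwise independent fair bits whose joint support has size at most
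$K(n+1)$, and let $f:\zo^n\to\zo$ be balanced. Then there is a coalition $T$ with
$$|T|\le4\log K+5\qquad\text{and}\qquad \ef_T(f,X)\ge\frac{K^{-3\log K-8}}{2(n+1)}.$$
\end{theorem}

If we ask only for a nonzero effect, then independence, fairness and balance can all be
dropped. The rank of the support takes the place of $n+1$.

\begin{theorem}\label{thm:general}
Let $X$ have any distribution on $S^n$, with support $\Omega$, and let
$K=|\Omega|/\rank(\Omega)$. Let $f:S^n\to\zo$ be nonconstant on $\Omega$.
\begin{enumerate}
\item Some coalition of at most $4\log K+5$ players has nonzero effect.
\item If $X$ is uniform on $\Omega$ and $f$ is balanced, then some coalition of at most
$\frac54\log K+5$ players has effect at least $1/|\Omega|$.
\end{enumerate}
\end{theorem}

For example, let $X$ consist of $2s$-wise independent fair bits, and regard each set of $s$
players as one player. The parities of at most $s$ bits are orthonormal, so the rank becomes
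$\sum_{j\le s}\binom nj$, which is Rao's lower bound on the size of the support. If the
support is within a factor $K$ of this bound, then every Boolean function that is
nonconstant on it has a coalition of at most $s(4\log K+5)$ players with nonzero effect.

Theorem~\ref{thm:general} is a consequence of the following inequality.

\begin{theorem}\label{thm:rank}
Let $\sigma$ be a null design of strength $m$ with support $\Omega$. Then
$$|\Omega|\ge2^{(m-4)/4}\,\rank(\Omega).$$
If $|\sigma|$ is constant on $\Omega$, then $|\Omega|\ge2^{4(m-4)/5}\,\rank(\Omega)$.
\end{theorem}

Below twice the minimal support, two players are enough, and their effect is much larger.

\begin{proposition}\label{prop:pair}
Under the assumptions of Theorem~\ref{thm:main}, if $K<2$ then some coalition of at most
two players has effect at least $\sqrt{(2-K)/n}$.
\end{proposition}

\subsection{Examples}

These bounds have the right order, even for monotone functions.

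\begin{theorem}\label{thm:examples}
For each item below there are infinitely many $n$ for which it is satisfied by some $n$
pairwise independent fair bits $X$, uniform on their support $\Omega$, and some balanced
monotone $f:\zo^n\to\zo$.
\begin{enumerate}
\item For a given integer $m\ge2$, we have $|\Omega|=\frac{2^{m+1}}{m+2}(n+1)$, and every
coalition of at most $m$ players has effect $0$.
\item $|\Omega|=2(n+1)$, the function $f$ is majority, and $\ef_T\le(|T|+1)/(n+1)$ for all
$T$.
\item $|\Omega|=n+2$, every single player has effect $0$, and
$\ef_T\le2^{|T|/2+1}(|T|+1)/\sqrt n$ for all $T$.
\end{enumerate}
\end{theorem}

Given $K\ge2$, the first item with $m=\lfloor\log K\rfloor+1$ has $|\Omega|\le K(n+1)$. So
more than $\log K$ players may be needed. With $m=2$ it shows that the condition $K<2$ in
Proposition~\ref{prop:pair} is exact. The second item shows that the order $1/n$ in
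Theorem~\ref{thm:main} is optimal for every $K\ge2$. The third does the same for the order
$1/\sqrt n$ in Proposition~\ref{prop:pair} when $1<K<2$.

We do not determine the best coefficient of $\log K$. It lies between $1$ and $4$, and
between $1$ and $5/4$ in the uniform balanced case. Nor do we know whether the effect in
Theorem~\ref{thm:main} can be made $K^{-O(1)}/n$ for nonuniform distributions.

\subsection{Preliminaries}

The degree of a product is at most the sum of the degrees of its factors. For balanced $f$
we write $F=2f-1$. Then
\begin{equation}\label{eq:dual}
\ef_T(f,X)=\E\big|\E[F\mid X_T]\big|=\max_u\big|\E[F(X)u(X)]\big|,
\end{equation}
where $u$ ranges over the functions with values in $[-1,1]$ that depend only on the
coordinates in $T$. This is also the total variation distance between the laws of $X_T$
given $f=1$ and given $f=0$.

On $\zo^n$ put $\chi_0=1$ and $\chi_i(x)=2x_i-1$. The bits $X_i$ are fair and pairwise
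independent exactly when $\chi_0,\ldots,\chi_n$ are orthonormal in $L^2(\mu)$. In that case
the support has rank $n+1$, and in particular $K\ge1$ in Theorem~\ref{thm:main}.

\section{Finding a Coalition with an Effect}\label{sec:positive}

We start with Proposition~\ref{prop:pair}. Its proof shows in the simplest setting how a
large rank supplies functions of degree $1$ that are concentrated on part of the support.

\subsection{Warm-Up: Less Than Twice the Minimal Support}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Let $V$ be the span of $\chi_0,\ldots,\chi_n$ in $L^2(\mu)$, and let
$B_{ij}=\E[F\chi_i\chi_j]$ for $0\le i,j\le n$. The symmetric matrix $B$ represents the
quadratic form $g\mapsto\E[Fg^2]$ in an orthonormal basis of $V$. Its eigenvalues therefore
lie in $[-1,1]$.

Let $N_b$ be the number of points of the support at which $f=b$. The functions in $V$ that
vanish at the $N_0$ points with $f=0$ form a subspace of dimension at least $n+1-N_0$. On
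this subspace $\E[Fg^2]=\E[g^2]$, so the eigenvalue $1$ has multiplicity at least
$n+1-N_0$. Likewise $-1$ has multiplicity at least $n+1-N_1$. Hence
$$\sum_{i,j}B_{ij}^2\ge2(n+1)-N_0-N_1\ge(2-K)(n+1).$$
The diagonal entries equal $\E[F]=0$, so one of the other $n(n+1)$ entries satisfies
$B_{ij}^2\ge(2-K)/n$. Apply \eqref{eq:dual} with $u=\chi_i\chi_j$.
\end{proof}

\subsection{Isolating a Heavy Point}

For larger $K$ we replace exact vanishing by fast decay. The next lemma shows that a
function whose values decay fast enough cannot cancel on all sets defined by few
coordinates. The size of its support plays no role.

\begin{lemma}\label{lem:isolate}
Let $K\ge1$, $t=\lceil2\log K\rceil+4$ and $p=2/t$. Let $\tau:S^n\to\R$ be nonzero, with
$$\sum_y|\tau(y)|^p\le K\max_y|\tau(y)|^p.$$
Then there is a set $A\subseteq S^n$ whose indicator depends on at most $2\log K$
coordinates, such that
$$\Big|\sum_{y\in A}\tau(y)\Big|\ge\tfrac12K^{-t}\max_y|\tau(y)|.$$
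\end{lemma}

\begin{proof}
For a set $A$ on which $\tau$ is not identically zero, define
$$M(A)=\max_{y\in A}|\tau(y)|,\qquad R(A)=\sum_{y\in A}\Big(\frac{|\tau(y)|}{M(A)}\Big)^p\ge1.$$
We start with $A=S^n$ and shrink $A$ in steps, keeping $R(A)\le K$.

Let $x\in A$ attain $M(A)$. If $\sum_{y\in A\setminus\{x\}}|\tau(y)|\le M(A)/2$, we stop.
Otherwise let $z$ maximize $|\tau|$ on $A\setminus\{x\}$, and write $|\tau(z)|=sM(A)$ with
$0<s\le1$. Then
$$\frac12<\sum_{y\in A\setminus\{x\}}\frac{|\tau(y)|}{M(A)}\le s^{1-p}R(A)\le s^{1-p}K.$$
Since $p/(1-p)=2/(t-2)\le1/\log(2K)$, this gives
\begin{equation}\label{eq:second}
s^p\ge(2K)^{-p/(1-p)}\ge\tfrac12.
\end{equation}
Choose $i$ with $x_i\ne z_i$, and split $A$ into $A'=\{y\in A:y_i=x_i\}$ and
$A''=A\setminus A'$. We have $M(A')=M(A)$ and $M(A'')=sM(A)$. Therefore
$$R(A)=R(A')+s^pR(A'')\ge\tfrac32\min\{R(A'),R(A'')\}.$$
Replace $A$ by a part that attains this minimum.

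Each step examines one coordinate and multiplies $R$ by at most $2/3$. By
\eqref{eq:second}, it multiplies $M$ by at least $2^{-t/2}$. As $R\ge1$, the process stops
after $d\le\log K/\log(3/2)\le2\log K$ steps. For the final set,
$$\Big|\sum_{y\in A}\tau(y)\Big|\ge\tfrac12M(A)\ge\tfrac12\,2^{-td/2}M(S^n)
\ge\tfrac12K^{-t}M(S^n).\qedhere$$
\end{proof}

We will use the following bounds on the parameter $t$ of the lemma:
\begin{equation}\label{eq:t}
t\le2\log K+5,\qquad t+2\log K\le4\log K+5.
\end{equation}

\subsection{Arbitrary Weights}

The decay will come from a standard fact about subspaces.

\begin{lemma}\label{lem:peak}
Every subspace $W\subseteq\R^\Omega$ of dimension $r\ge1$ contains a nonzero $h$ with
$$\sum_{y\in\Omega}h(y)^2\le\frac{|\Omega|}{r}\max_{y\in\Omega}h(y)^2.$$
\end{lemma}

\begin{proof}
The orthogonal projection $P$ onto $W$ has trace $r$, so $P(x,x)\ge r/|\Omega|$ for some
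$x$. Take $h=P(\cdot,x)/P(x,x)$. Then $h(x)=1$ and $\sum_yh(y)^2=1/P(x,x)\le|\Omega|/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, first part]
Let $K=|\Omega|/\rank(\Omega)\ge1$, and take $t$ and $p$ as in Lemma~\ref{lem:isolate}.
Consider the following space of functions on $\Omega$:
$$W=\big\{|\sigma|^{1/t}g:\ g\text{ has degree at most }1\big\}.$$
Since $\sigma$ has no zeros on $\Omega$, the dimension of $W$ is $\rank(\Omega)$. Let
$h=|\sigma|^{1/t}g$ be given by Lemma~\ref{lem:peak}, and define $\tau=\sigma g^t$ on $S^n$.
This function vanishes outside $\Omega$, and on $\Omega$ we have
$$|\tau|^p=|\sigma|^{2/t}g^2=h^2.$$
So $\tau$ satisfies the hypothesis of Lemma~\ref{lem:isolate}. For the resulting set $A$,
$$\sum_y\sigma(y)\,g(y)^t\,\one_A(y)\ne0.$$
By \eqref{eq:t}, the function $g^t\one_A$ has degree at most $4\log K+5$. Its degree must
exceed $m$, so $m+1\le4\log K+5$. This is the claimed inequality.
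\end{proof}

\subsection{Equal Weights}

In the last proof, the power $g^t$ used up $t$ units of strength. When the weights are
equal we can avoid this cost. Polynomials in $g$ then serve only to show that the two
largest values of $|g|$ are close, and the strength remains available for splitting.

\begin{lemma}\label{lem:flat}
Let $\gamma=2^{4/5}$. Let $\sigma:S^n\to\{0,1,-1\}$ be a null design of strength $m\ge0$
with support $\Omega$, and let $g$ have degree at most $1$. Then
$$\sum_{y\in\Omega}g(y)^2\ge\tfrac12\gamma^{m-2}\max_{y\in\Omega}g(y)^2.$$
\end{lemma}

\begin{proof}
We use induction on $m$. The claim is trivial if $m\le2$ or if $g$ vanishes on $\Omega$. So
let $m\ge3$, and scale $g$ so that $g(x)=1=\max_\Omega|g|$ for some $x\in\Omega$. Let $z$
maximize $|g|$ on $\Omega\setminus\{x\}$, and put $s=|g(z)|$. Since $\sum\sigma g=0$, such a
point exists and $s>0$. Put $s_0=2/(\gamma+\gamma^{-1})$.

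Suppose first that $s\le s_0$. Let $C$ be the Chebyshev polynomial of degree $m-2$. It is
bounded by $1$ in absolute value on $[-1,1]$ and is increasing on $[1,\infty)$. Moreover,
$$C(1/s_0)=C\Big(\frac{\gamma+\gamma^{-1}}2\Big)=\frac{\gamma^{m-2}+\gamma^{2-m}}2.$$
The function $u=g^2C(g/s)$ has degree at most $m$, so $\sum\sigma u=0$. Also $|u|\le g^2$
on $\Omega\setminus\{x\}$. Hence
$$\tfrac12\gamma^{m-2}\le C(1/s)=u(x)\le\sum_{y\in\Omega\setminus\{x\}}|u(y)|
\le\sum_{y\in\Omega}g(y)^2.$$

Suppose now that $s>s_0$. Choose $i$ with $x_i\ne z_i$. The functions
$\sigma\one_{\{y_i=x_i\}}$ and $\sigma\one_{\{y_i\ne x_i\}}$ are null designs of strength
$m-1$. Their supports partition $\Omega$ and contain $x$ and $z$, respectively. By
induction,
$$\sum_{y\in\Omega}g(y)^2\ge\tfrac12\gamma^{m-3}(1+s^2).$$
Finally, $\gamma<1.742$ and $\gamma+\gamma^{-1}<2.316$, so $1+s^2>1+s_0^2>1.745>\gamma$.
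\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, second part]
Scale $\sigma$ to have values $\pm1$ on $\Omega$. Apply Lemma~\ref{lem:peak} to the
restrictions to $\Omega$ of the functions of degree at most $1$, and apply
Lemma~\ref{lem:flat} to the function obtained. This gives
$$\frac{|\Omega|}{\rank(\Omega)}\ge\tfrac12\gamma^{m-2}\ge\gamma^{m-4}.\qedhere$$
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\sigma(x)=\mu(x)(f(x)-\E[f])$. Since $f$ is Boolean and $0<\E[f]<1$, the support of
$\sigma$ is all of $\Omega$. Let $m+1$ be the smallest size of a coalition with nonzero
effect. Such a coalition exists because $[n]$ is one. For $|T|\le m$, the outcome $f(X)$ is
uncorrelated with every function of $X_T$. Thus $\sigma$ is a null design of strength $m$,
and Theorem~\ref{thm:rank} gives $m+1\le4\log K+5$.

If $\mu$ is uniform and $f$ is balanced, then $|\sigma|$ is constant on $\Omega$, and we get
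$m+1\le\frac54\log K+5$. In this case
$$\ef_T=\frac1{|\Omega|}\sum_{a\in S^T}\Big|\sum_{x\in\Omega:\,x_T=a}F(x)\Big|$$
is an integer multiple of $1/|\Omega|$. A nonzero effect is therefore at least $1/|\Omega|$.
\end{proof}

To bound the effect for a nonuniform distribution, we need to control both the
coefficients of the function $g$ and the weight of the point at which $\tau$ peaks.
Pairwise independence provides this control.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Omega$ be the support and $N=|\Omega|$. Take $t$ and $p$ as in
Lemma~\ref{lem:isolate}, and define
$$G(x,z)=\frac1{n+1}\sum_{i=0}^n\chi_i(x)\chi_i(z).$$
This kernel is symmetric, and $G(z,z)=1$. By orthonormality, for every $z$,
\begin{equation}\label{eq:kernel}
\sum_x\mu(x)G(x,z)^2=\frac1{n+1}.
\end{equation}
In particular $\mu(z)\le1/(n+1)$.

Put $Q(x)=\sum_z\mu(z)^pG(x,z)^2$. By \eqref{eq:kernel}, the concavity of $a\mapsto a^p$
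and the convexity of $a\mapsto a^{1+p}$,
$$\sum_x\mu(x)Q(x)=\frac1{n+1}\sum_z\mu(z)^p\le\frac{N^{1-p}}{n+1}\le KN^{-p}
\le K\sum_x\mu(x)^{1+p}.$$
So we can fix $x\in\Omega$ with $Q(x)\le K\mu(x)^p$. Since
$\mu(z)^p\ge(n+1)^{1-p}\mu(z)$ for all $z$, equation \eqref{eq:kernel} also gives
$Q(x)\ge(n+1)^{-p}$. It follows that
$$\mu(x)\ge\frac{K^{-t/2}}{n+1}.$$

Now let $\tau(z)=\mu(z)F(z)G(x,z)^t$. Then $|\tau(x)|=\mu(x)$ and
$\sum_z|\tau(z)|^p=Q(x)\le K|\tau(x)|^p$. Lemma~\ref{lem:isolate} gives a set $A$,
determined by at most $2\log K$ coordinates, with
$$\Big|\E\big[F(X)\,\one_A(X)\,G(x,X)^t\big]\Big|\ge\tfrac12K^{-t}\mu(x)
\ge\frac{K^{-3t/2}}{2(n+1)}.$$
The function $G(x,\cdot)^t$ is an average of functions of the form
$\pm\chi_{i_1}\cdots\chi_{i_t}$. Hence some $u=\one_A\chi_{i_1}\cdots\chi_{i_t}$ satisfies
$|\E[Fu]|\ge K^{-3t/2}/(2(n+1))$. We have $|u|\le1$. By \eqref{eq:t}, $u$ depends on at most
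$4\log K+5$ coordinates, and $3t/2\le3\log K+8$. The theorem follows from \eqref{eq:dual}.
\end{proof}

\section{Negative Results}\label{sec:negative}

We prove the three items of Theorem~\ref{thm:examples} in order. A Boolean function that is
monotone on $\Omega\subseteq\zo^n$ extends to a monotone function on $\zo^n$: give it the
value $1$ exactly on the upward closure of its $1$-set. So it is enough to check
monotonicity on the support.

\subsection{Logarithmically Many Players Are Needed}

This example uses the large generating sets of large diameter from \cite{Z,L}. Choose
$u\in\F_2^a$ and $v_1,\ldots,v_{m+1}\in\F_2$ uniformly and independently, and put $v_0=0$.
There is one player for each pair $(w,j)\in\F_2^a\times\{0,\ldots,m+1\}$ other than
$(0,0)$. The signals and the outcome are
$$X_{w,j}=\langle w,u\rangle+v_j,\qquad f=v_1+\cdots+v_{m+1}.$$
The signals are distinct nonzero linear forms, so they are pairwise independent fair bits.
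They determine $(u,v)$. Thus $f$ is a balanced function of $X$, and
$$n+1=(m+2)2^a,\qquad|\Omega|=2^{a+m+1}=\frac{2^{m+1}}{m+2}(n+1).$$
Any $m$ signals omit one of $v_1,\ldots,v_{m+1}$, so $f$ is independent of them.

It remains to make $f$ monotone. If two seeds differ in $u$, their signals differ in
$(m+2)2^{a-1}$ places. If they differ only in $v$, their signals differ in at least $2^a$
places. Translate all of $\Omega$ by one uniformly random vector of $\F_2^n$. Two points at
Hamming distance $D$ become comparable with probability $2^{1-D}$. The expected number of
comparable pairs is therefore at most $2^{2(a+m+1)-2^a}$, which is less than $1$ for large
$a$. So some translate of $\Omega$ is an antichain, and on it the translated function is
monotone. Translation preserves fairness, pairwise independence and all effects. \qed

\subsection{Majority at Twice the Minimal Support}

The remaining examples use Paley's Hadamard matrices \cite{P}. Here we write bits as $\pm1$.
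Let $q\ge7$ be a prime with $q\equiv3\pmod4$, and let $\eta$ be the quadratic character of
$\F_q$, with $\eta(0)=0$. We use the standard identities
$$\eta(-a)=-\eta(a),\qquad\sum_a\eta(a)=0,\qquad\sum_a\eta(a-b)\eta(a-c)=-1\quad(b\ne c).$$
For $a\in\F_q$ define $x^a,y^a\in\{-1,1\}^{\F_q}$ by
$$x^a_b=y^a_b=\eta(a-b)\quad(b\ne a),\qquad x^a_a=1,\qquad y^a_a=-1.$$
The identities give
$$\sum_ax^a_b=1,\qquad\sum_ay^a_b=-1,\qquad
\sum_ax^a_bx^a_c=\sum_ay^a_by^a_c=-1\quad(b\ne c).$$
Let $\one$ be the all-ones vector. Let $\nu_+$ be uniform on $-\one$ and the points $x^a$,
and let $\nu_-$ be uniform on $\one$ and the points $y^a$. By the last display, the
coordinates are pairwise independent and fair under both $\nu_+$ and $\nu_-$. In
particular, each list consists of $q+1$ distinct points.

Take $n=q$ and $\mu=(\nu_++\nu_-)/2$. The coordinates are pairwise independent and fair
under $\mu$ as well. Each $x^a$ has coordinate sum $1$ and each $y^a$ has coordinate sum
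$-1$, so $\mu$ is uniform on $2(n+1)$ points. Majority equals $1$ at the points $x^a$ and
$\one$, and equals $0$ at the points $y^a$ and $-\one$. It is therefore balanced.

Couple the two conditional distributions by matching $x^a$ with $y^a$, and $\one$ with
$-\one$. The points $x^a$ and $y^a$ agree on $T$ unless $a\in T$. So at most $|T|+1$ of the
$n+1$ matched pairs differ on $T$, and $\ef_T\le(|T|+1)/(n+1)$. \qed

\subsection{One Point Above the Minimal Support}

Draw a point from $\nu_+$. Let $F=2f-1$ be its coordinate $0$, and let $X$ consist of the
other $n=q-1$ coordinates. After a constant coordinate is appended, the $q+1$ points of the
support of $\nu_+$ are the rows of a square $\pm1$ matrix with orthogonal columns. Its rows
are then orthogonal too, so any two points differ in $(q+1)/2$ places. Hence $X$ has support
of size $q+1=n+2$ and determines $f$.

The points $x^a$ have equal coordinate sums, so each exceeds any other in $(q+1)/4\ge2$
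places. They remain incomparable when coordinate $0$ is deleted. The last point is $-\one$,
where $f=0$. Thus $f$ is monotone on the support. Since the coordinates of $\nu_+$ are fair
and pairwise independent, $f$ is balanced and every single player has effect $0$.

For larger coalitions we use Weil's bound \cite[Theorem 5.41]{LN}: for distinct
$b_1,\ldots,b_k\in\F_q$ with $k\ge1$,
$$\Big|\sum_a\prod_{j=1}^k\eta(a-b_j)\Big|\le(k-1)\sqrt q.$$
For $U\subseteq T$ put $\chi_U=\prod_{b\in U}X_b$, and apply the bound to $U\cup\{0\}$. The
sum defining $(q+1)\E[F\chi_U]$ differs from this character sum only by the $|U|+1$ terms
with $a\in U\cup\{0\}$ and by the term for $-\one$. Therefore
$$\big|\E[F\chi_U]\big|\le\frac{|U|\sqrt q+|U|+2}{q+1}\le\frac{2(|T|+1)}{\sqrt n}.$$
By Parseval's identity and the Cauchy--Schwarz inequality, a function from $\{-1,1\}^T$ to
$[-1,1]$ can be written as $\sum_{U\subseteq T}c_U\chi_U$ with $\sum_U|c_U|\le2^{|T|/2}$.
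Now \eqref{eq:dual} gives $\ef_T\le2^{|T|/2+1}(|T|+1)/\sqrt n$. \qed

\begin{thebibliography}{99}

\bibitem{AS} N.~Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of
influence. \emph{Journal of Economic Theory} 92, 2000.

\bibitem{A} N.~Alon. Perturbed identity matrices have high rank: proof and applications.
\emph{Combinatorics, Probability and Computing} 18, 2009.

\bibitem{FP} P.~Frankl and J.~Pach. On the number of sets in a null $t$-design.
\emph{European Journal of Combinatorics} 4, 1983.

\bibitem{GKKK} E.~Ghorbani, S.~Kamali, G.~B.~Khosrovshahi and D.~S.~Krotov. On the volumes
and affine types of trades. arXiv:1810.02296.

\bibitem{GRYY} R.~Gradwohl, O.~Reingold, A.~Yadin and A.~Yehudayoff. The player's effect.
arXiv:0805.0400.

\bibitem{L} V.~F.~Lev. Generating binary spaces. \emph{Journal of Combinatorial Theory,
Series A} 102, 2003.

\bibitem{LN} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}, second edition. Cambridge
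University Press, 1997.

\bibitem{LP} B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor
decomposition. arXiv:2103.15633.

\bibitem{MZ} D.~Mirandola and G.~Z\'emor. Critical pairs for the product Singleton bound.
\emph{IEEE Transactions on Information Theory} 61, 2015.

\bibitem{P} R.~E.~A.~C.~Paley. On orthogonal matrices. \emph{Journal of Mathematics and
Physics} 12, 1933.

\bibitem{WY} A.~Wigderson and A.~Yehudayoff. Population recovery and partial
identification. \emph{Machine Learning} 102, 2016.

\bibitem{Z} G.~Z\'emor. An extremal problem related to the covering radius of binary codes.
In \emph{Algebraic Coding}, Lecture Notes in Computer Science 573, Springer, 1992.

\end{thebibliography}

\end{document}
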